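# Identifiability in Causal Bayesian Networks: A Short Proof of Soundness and Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the computation of causal effects from a positive observed distribution in a discrete causal Bayesian network, whose unobservable variables may occur anywhere in the graph. Huang and Valtorta (2006) proved that the identify algorithm of Tian and Pearl is sound and complete for this problem. We give a short, self-contained proof of their theorem. When the algorithm fails, we write down two models directly on the given graph, with three states for each observable variable. One product formula shows that their observed distributions are equal and positive, and that their causal effects differ. The proof uses no reduction to semi-Markovian models and no earlier completeness result. A variant works for any prescribed finite observable state spaces of size at least two, provided the unobservable state spaces are unrestricted.

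## Introduction

A causal graph states which variables may influence which others. When some variables are unmeasured, two models on the same graph can agree on everything observable and still respond differently to an intervention. The identifiability problem (Pearl 1995) is to decide whether this can happen for the effect $P_T(S)$ of a set $T$ on a set $S$, and to compute the effect when it cannot.

Tian and Pearl (2002; 2003) gave a sound algorithm for this problem. Shpitser and Pearl (2006; 2008) and, independently, Huang and Valtorta (2008) proved completeness for semi-Markovian models, in which every unobservable node is a root with two observable children. Huang and Valtorta (2006, Theorem 2) extended the result to all causal graphs. Their proof imports the semi-Markovian theorem, transfers its counterexamples back through the projection of Verma (1993), and modifies them one link at a time so that they survive marginalization.

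The shortest earlier argument that we know, and the closest to ours, is that of Shpitser and Pearl. From a failed run they extract a *hedge*, a nested pair of subgraphs of a special form, and they compare two parity models on it. The basic parity models have zeros in their observed distribution, distinguish an effect on the roots of the hedge, and live on a semi-Markovian graph. Further steps are therefore needed to obtain positivity, to reach $S$, and to cover general graphs. Positivity matters, because models with zeros can disagree on an identifiable effect. Kivva et al. (2022) show this and construct positive models for a more general identification problem. Karvanen (2026) gives tools for extending positive counterexamples from one graph to another.

In this paper one construction does all of this work. We start from a distribution without confounding and perturb it along a set $K$, in such a way that the perturbation disappears when any node of $K$ is intervened on. A failed run of the algorithm supplies two choices of $K$. They give the same observed distribution, but the perturbation survives the intervention for only one of them. The construction (lemmas 3 and 5 below) replaces lemmas 3–11 of (Huang & Valtorta 2006), together with the semi-Markovian theorem on which that paper relies.

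Several ingredients are borrowed. The algorithm and lemmas 1 and 2 are due to Tian and Pearl, and we include their proofs. Comparing two nested sets, and cancelling a node's parity by passing it to one child, are ideas of Shpitser and Pearl. Perturbing tables along a connected set so that only the full product survives is the method by which Evans (2018) computes tangent spaces of latent variable models. Our random signs are the usual sharing of a parity over a graph, as in (Chaum 1988). Huang and Valtorta (2006) also let unobservable nodes copy values. What we add is a combination of these ingredients, with a choice of starting distribution, that needs no subsequent modification.

The next section fixes notation, and section three proves three lemmas. Section four describes the algorithm for $Q[D]$ and what its failure implies. Section five proves the main theorem. Section six, which the main theorem does not use, treats prescribed state spaces. Section seven concludes.

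## Definitions and Notations

Let $G$ be a finite directed acyclic graph whose nodes are divided into an observable set $N$ and an unobservable set $U$. Capital letters denote nodes or sets of nodes, and lowercase letters denote their values. A sum over a set of nodes runs over their values, and $\mathbf 1\{\cdot\}$ is an indicator.

A *model* on $G$ gives each node $X$ a discrete state space and a conditional probability table $P(x\mid pa(X))$. For $A\subseteq N$, define the following function of $n$:

$$Q[A]=\sum_{U}\ \prod_{X\in A\cup U}P(x\mid pa(X)). \tag{1}$$

The observed distribution is $P(n)=Q[N]$. We call the model *positive* if $P(n)>0$ for all $n$. In that case $Q[A]\ge Q[N]>0$ for every $A$. For disjoint $S,T\subseteq N$, the causal effect of $T$ on $S$ is

$$P_t(s)=\sum_{N\setminus(S\cup T)}Q[N\setminus T]. \tag{2}$$

**Definition 1** The effect $P_T(S)$ is *identifiable* in $G$ if any two positive models on $G$ with the same observed distribution have the same $P_t(s)$ for all $s$ and $t$.

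As in (Huang & Valtorta 2006), the graph is given and the state spaces are part of the model.

Let $DUP(A)$ be the set of unobservable nodes that have a directed path to $A$ with all internal nodes unobservable. Put $A^+=A\cup DUP(A)$, and let $G_A$ be the subgraph induced on $A^+$. No unobservable node outside $A^+$ is a parent of a node in $A^+$. If we sum such nodes out of (1) in reverse topological order, each contributes a factor of one. Hence $Q[\emptyset]=1$ and

$$Q[A]=\sum_{DUP(A)}\ \prod_{X\in A^+}P(x\mid pa(X)). \tag{3}$$

Let $X$ and $Y$ be distinct observable nodes. We call $X$ an *effective parent* of $Y$ if it is a parent of a node in $\{Y\}^+$. For $W\subseteq A\subseteq N$, let $An_A(W)$ be the smallest set that contains $W$ and contains all effective parents in $A$ of its members. Equivalently, it consists of $W$ and its observable ancestors in $G_A$.

We call $X$ and $Y$ *confounded* if $DUP(\{X\})$ and $DUP(\{Y\})$ intersect. A nonempty subset of $N$ is *c-connected* if its confounded pairs form a connected graph on it. The *c-components* of $A$ are its maximal c-connected subsets.

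These are the observable parts of the c-components of $G_A$ in the sense of Huang and Valtorta. They group the unobservable nodes of $G_A$ into classes generated by adjacency and by sharing an observable child. The definitions agree because each nonempty $DUP(\{X\})$, $X\in A$, lies in one class, and each generating pair lies in one such set.

## Lemmas

The first two lemmas, from (Tian & Pearl 2002), give soundness.

**Lemma 1** *If $W\subseteq A\subseteq N$ and $An_A(W)=W$, then $\sum_{A\setminus W}Q[A]=Q[W]$.*

*Proof:* No node of $A^+\setminus W^+$ is a parent of a node of $W^+$. Use (3), and sum these nodes out in reverse topological order. □

**Lemma 2** *Let $A_1,\dots,A_k$ be the c-components of $A\subseteq N$. Then $Q[A]=\prod_iQ[A_i]$, and in a positive model each $Q[A_i]$ is computable from $Q[A]$.*

*Proof:* Consider any partition of $A$ that separates no confounded pair. The $DUP$ sets of the parts are disjoint, and each part $B$ has all unobservable parents of $B^+$ inside $DUP(B)$. So the sum (3) factors over the parts, which proves the first claim.

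Fix a topological order of $G$. Let $A_{\le X}$ and $A_{<X}$ be the initial segments of $A$ up to $X$, with and without $X$. Lemma 1 computes $Q[A_{\le X}]$ and $Q[A_{<X}]$ from $Q[A]$. Factor each of them over its intersections with $A_1,\dots,A_k$. Cancelling and telescoping gives

$$\prod_{X\in A_i}\frac{Q[A_{\le X}]}{Q[A_{<X}]}=\prod_{X\in A_i}\frac{Q[A_i\cap A_{\le X}]}{Q[A_i\cap A_{<X}]}=Q[A_i]. \tag{4}$$

□

The third lemma builds the models used for completeness.

**Lemma 3** *Give each $X\in N$ a finite state space and a conditional distribution $p_X$ given its effective parents. Let $K\subseteq N$ be c-connected. For $X\in K$, let $r_X$ be a function of $X$ and its effective parents with $|r_X|\le1$ and $\sum_x p_Xr_X=0$. Then there is a finite model on $G$ in which, for every $A\subseteq N$,*

$$Q[A]=\Big(1+\tfrac12\,\mathbf 1\{K\subseteq A\}\prod_{X\in K}r_X\Big)\prod_{X\in A}p_X. \tag{5}$$

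*Proof:* For each confounded pair $\{X,Y\}\subseteq K$, let one node of $DUP(\{X\})\cap DUP(\{Y\})$ draw an independent uniform sign in $\{-1,1\}$. The state of each unobservable node consists of the signs it draws and a copy of the states of its parents. For fixed $n$, the sum over $U$ in (1) is then just the expectation $\mathbb E$ over the signs.

An observable node $X$ can read, from the states of its parents, the value of each effective parent and the sign of each pair containing $X$. If several copies of an item are available, it reads a fixed one. For $X\in K$, let $\sigma_X$ be the product of the signs of the pairs containing $X$, and give $X$ the table

$$p_X\,(1+\lambda\sigma_Xr_X),\qquad\lambda=2^{-1/|K|}.$$

This is nonnegative and sums to one over $x$. Give every other observable node the table $p_X$. Expanding the product of the tables, we get

$$Q[A]=\prod_{X\in A}p_X\cdot\sum_{B\subseteq A\cap K}\lambda^{|B|}\ \mathbb E\Big[\prod_{X\in B}\sigma_X\Big]\prod_{X\in B}r_X .$$

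In $\prod_{X\in B}\sigma_X$, the sign of a pair inside $B$ occurs twice and cancels. What remains is the product of the signs of the pairs joining $B$ to $K\setminus B$. Since $K$ is c-connected, there is such a pair unless $B=\emptyset$ or $B=K$. So the expectation is one in these two cases and zero in all others, which gives (5). □

## Identify Algorithm for $Q[D]$

We state the algorithm of Tian and Pearl in the form given for general graphs by Huang and Valtorta (2006).

**Algorithm Identify$(C,F,Q[F])$**

INPUT: c-connected sets $C\subseteq F\subseteq N$, and $Q[F]$.

OUTPUT: an expression for $Q[C]$, or FAIL.

Let $A=An_F(C)$.

1. If $A=C$, return $\sum_{F\setminus C}Q[F]$.
2. Otherwise, if $A=F$, return FAIL.
3. Otherwise, let $F'$ be the c-component of $A$ containing $C$. Compute $Q[A]=\sum_{F\setminus A}Q[F]$, obtain $Q[F']$ by (4), and return Identify$(C,F',Q[F'])$.

**Algorithm Computing $Q[D]$**

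INPUT: $D\subseteq N$.

OUTPUT: an expression for $Q[D]$ in terms of $P(n)$, or FAIL.

1. For each c-component $C$ of $D$, let $F$ be the c-component of $N$ containing it. Obtain $Q[F]$ from $Q[N]=P(n)$ by (4), and call Identify$(C,F,Q[F])$.
2. If some call fails, return FAIL. Otherwise return the product of the results.

**Lemma 4** *Computing $Q[D]$ terminates, and any expression it returns equals $Q[D]$ in every positive model. If it fails, there are c-connected sets $C\subseteq F\subseteq N$ such that*

*(a) $C\subseteq D$ and $F\not\subseteq D$;*

*(b) every node of $F\setminus C$ is an effective parent of a node of $F$.*

*Proof:* Each recursive call shrinks $F$, and every computation is an instance of lemma 1 or lemma 2. At a failing call, $An_F(C)=F\ne C$, which gives (b). Since $C$ is a maximal c-connected subset of $D$ and $F$ is a strictly larger c-connected set, (a) holds as well. □

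## Identify Algorithm for $P_t(s)$

Let $S,T\subseteq N$ be disjoint, and put $D=An_{N\setminus T}(S)$. Every effective parent of a node of $D$ lies in $D\cup T$. By (2) and lemma 1,

$$P_t(s)=\sum_{D\setminus S}Q[D]. \tag{6}$$

**Lemma 5** *If Computing $Q[D]$ fails, then $P_T(S)$ is not identifiable in $G$.*

*Proof:* Take $C$ and $F$ from lemma 4. Give every observable node $X$ the states $0,1,2$. For a parameter $0\le\eta<\frac12$, let their probabilities be

$$p_X=\begin{cases}\left(\tfrac12,\ \tfrac14,\ \tfrac14\right)&\text{if all effective parents of }X\text{ (possibly none) are in state }2,\\[3pt] \left(\tfrac12,\ \tfrac12-\eta,\ \eta\right)&\text{otherwise.}\end{cases}$$

Let $a_X=-1$ if $x=0$, and $a_X=1$ otherwise. In both cases above, $\sum_xp_Xa_X=0$.

Let $K$ be either $C$ or $F$. By (b), for each $Y\in K\setminus C$ we can choose a node $c(Y)\in K$ that has $Y$ as an effective parent. For $X\in K$, put

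$$r_X=a_X\prod_{Y\in K\setminus C:\ c(Y)=X}a_Y .$$

Then $|r_X|=1$ and $\sum_xp_Xr_X=0$. In $\prod_{X\in K}r_X$, the factor $a_Y$ occurs once for $Y\in C$ and twice for $Y\in K\setminus C$. So lemma 3 gives a model $M_K$ with

$$Q^{M_K}[A]=\Big(1+\tfrac12\,\mathbf 1\{K\subseteq A\}\prod_{X\in C}a_X\Big)\prod_{X\in A}p_X. \tag{7}$$

Taking $A=N$ shows that $M_C$ and $M_F$ have the same observed distribution, and that it is positive when $\eta>0$.

Now take $A=D$, and let $s$ and $t$ assign state 2 to every node of $S$ and $T$. By (a), the indicator in (7) is one for $K=C$ and zero for $K=F$. So (6) gives

$$P_t^{M_C}(s)-P_t^{M_F}(s)=\frac12\sum_{D\setminus S}\ \prod_{X\in C}a_X\prod_{X\in D}p_X. \tag{8}$$

The right side is a polynomial in $\eta$, which we evaluate at $\eta=0$. In a nonzero term, a node of $D$ can be in state 2 only if all its effective parents are. Working backwards from $S$, all of $D$ must be in state 2. This leaves one term, and (8) equals $\frac12\,4^{-|D|}$.

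Hence (8) is nonzero for all sufficiently small $\eta>0$. For such $\eta$, the two models are positive, agree on $P(n)$, and disagree on $P_t(s)$. □

For example, take $X\to Y$ with one unobservable common parent, $T=\{X\}$ and $S=\{Y\}$. Then $C=\{Y\}$ and $F=\{X,Y\}$. Both models have observed distribution $p_Xp_Y(1+a_Y/2)$. When $X$ is set to 2, the probability of $Y=2$ is $3/8$ in $M_C$ and $1/4$ in $M_F$.

**Algorithm Computing $P_T(S)$**

INPUT: disjoint sets $S,T\subseteq N$.

OUTPUT: an expression for $P_T(S)$ in terms of $P(n)$, or FAIL.

1. Let $D=An_{N\setminus T}(S)$, and run Computing $Q[D]$.
2. If it fails, return FAIL. Otherwise return $\sum_{D\setminus S}Q[D]$.

**Theorem 1** *For every causal graph $G$ and all disjoint $S,T\subseteq N$, Computing $P_T(S)$ is sound and complete. It returns an expression exactly when $P_T(S)$ is identifiable in the sense of definition 1, and that expression equals $P_t(s)$ in every positive discrete model on $G$.*

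*Proof:* If the algorithm returns an expression, lemma 4 and (6) show that it is correct in every positive model. The expression involves only $P(n)$, so the effect is identifiable. If the algorithm fails, lemma 5 shows that the effect is not identifiable. □

This is theorem 2 of (Huang & Valtorta 2006). Their theorem 1, on computing $Q[S]$, is the case $T=N\setminus S$.

## Prescribed State Spaces

The proof of the main theorem is now complete. A variant of the construction shows that the theorem also holds when the observable state spaces are fixed in advance, for instance when they are all binary. The unobservable state spaces remain free.

**Theorem 2** *Prescribe for each $X\in N$ a finite state space of size $m_X\ge2$. If Computing $P_T(S)$ fails, there are two finite positive models on $G$ with these observable state spaces that agree on $P(n)$ and disagree on $P_T(S)$.*

*Proof:* Take $C$ and $F$ from lemma 4, and mark one state $*$ of each observable node. The function $b_X=\mathbf 1\{x=*\}-1/m_X$ never vanishes and sums to zero over $x$. Let $g_X$ indicate that all effective parents of $X$ are in state $*$. For $0<\eta<\frac12$, let $p_X$ give $*$ probability $\eta+(1-2\eta)g_X$, and divide the rest equally among the other states.

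For $K\in\{C,F\}$, put

$$h=\prod_{X\in C}g_X\prod_{X\in K\setminus C}\frac{p_X}{b_X}.$$

By (b), $h$ depends only on the effective parents of nodes of $K$. Expanding it in the indicators of their joint configurations gives a finite sum $h=\sum_i\prod_{X\in K}h_{X,i}$, where $h_{X,i}$ depends only on the effective parents of $X$.

Repeat the construction of lemma 3 with an independent family of signs for each $i$, and give $X\in K$ the table

$$p_X+\varepsilon^{1/|K|}\,b_X\sum_i\sigma_{X,i}\,h_{X,i}.$$

This sums to one and is positive for small $\varepsilon>0$. As in lemma 3, a term in the expanded product has zero expectation unless each index $i$ is selected by all nodes of $K$ or by none. Therefore

$$Q^{M_K}[A]=\prod_{X\in A}p_X+\varepsilon\,\mathbf 1\{K\subseteq A\}\prod_{X\in C}b_Xg_X\prod_{X\in A\setminus C}p_X. \tag{9}$$

With a common small $\varepsilon$, the two models have the same positive observed distribution. Put all of $S\cup T$ in state $*$. By (a), (6) and (9), their effects differ by $\varepsilon$ times

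$$\sum_{D\setminus S}\ \prod_{X\in C}b_Xg_X\prod_{X\in D\setminus C}p_X .$$

This is a polynomial in $\eta$. At $\eta=0$, the factor of a node in state $*$ vanishes unless $g_X=1$. So only the term with all of $D$ in state $*$ remains, and it equals $\prod_{X\in C}(1-1/m_X)>0$. Choose $\eta>0$ small enough to keep the sum positive, and then choose $\varepsilon$. □

## Conclusion

We have proved directly that the identify algorithm is sound and complete for discrete causal Bayesian networks with positive observed distributions and arbitrarily placed unobservable nodes. Completeness rests on equation (7). At $A=N$ it shows that two models are observationally identical, and at $A=D$ it shows that their causal effects differ. The models may use large unobservable state spaces, and we make no claim about identifiability when those spaces are bounded.
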